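# Queues with Eager and Several Tolerant Classes: A Conservation Law and EXP-Hardness of the Dynamic Achievable Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server is shared by eager customers, who are lost unless served at once, and by $d$ classes of tolerant customers, who queue. Arrivals are Poisson, job sizes are exponential and unobserved, and tolerant service is preemptive and work conserving. We study the blocking probabilities and mean sojourn times that dynamic policies can achieve.

In the fluid limit for eager customers, the system is a multiclass M/M/1 queue with controlled speed. For this system, at loads where stability requires admission control, we prove an exact conservation law that is exponential in the queue lengths. It determines the achievable region up to an additive error that does not depend on the blocking probability. It also shows that the $c\mu$ rule can lose an arbitrarily large factor.

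Our main result is that the exact region is intractable. When $d$ is part of the input and numbers are written in binary, deciding whether the region meets a given half-space is EXP-hard. This holds in the fluid limit, and also at finite eager rates with one eager customer served at a time. Hence this single-server control problem has no polynomial-time algorithm, without any complexity assumption.

## I. Introduction

Voice calls and data transfers compete for the same capacity but judge their service differently. A call is *eager*: it is served on arrival or lost. A transfer is *tolerant*: it waits, and its sojourn time is what matters.

Kavitha and Sinha [1] asked which combinations of blocking probability and mean sojourn time such a system can achieve. For static policies, which ignore the tolerant queue, they conjectured a pseudo conservation law in a fluid limit for the eager class, and verified it for two families of schedulers. They showed that dynamic policies do better and left the dynamic region open. Chaudhary, Kavitha and Nair [2] found its Pareto frontier in that limit for one tolerant class, assuming stability under every admission rule. The frontier is traced by threshold policies.

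The model for this programme is the theory of tolerant classes alone [3]–[5]. There, for any number of classes, linear conservation laws describe the region, the region is a polytope, and the $c\mu$ priority rule minimizes any linear holding cost. We ask how much of this theory survives when one eager class is added and controlled dynamically. There are three answers.

1. **A conservation law survives, but it is exponential** (Theorem 1). It holds in the fluid limit when admission control is needed for stability.
2. **A polyhedron and a priority rule survive up to a bounded error** (Theorem 2, in the same setting). The index $c_i\mu_i$ is replaced by $c_i/\log(1+\theta/\mu_i)$, where $\theta$ solves one scalar equation.
3. **Efficient exact optimization does not survive** (Theorem 3). With $d$ part of the input and numbers in binary, minimizing a linear cost over the region is EXP-hard.

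The closest hardness result is that of Papadimitriou and Tsitsiklis [6]. They proved EXP-completeness for closed networks with many servers, in which both routing and sequencing are controlled. Our system has one server, Poisson arrivals, no routing and linear costs. We know of no earlier hardness result for it. Each of its two controls is well understood alone: scheduling by [4], [5], and single-class speed control by, for example, [7].

Logarithmic queue lengths near the limit of throughput are known for one class [8], [9]. Joint admission control and scheduling of two classes was studied in [10]. Our exponential test function is classical, see [11]. The reduction uses the interactive proofs of Goldwasser, Kalai and Rothblum [12] and the digit encoding of subset sum [13]. Moving among the solutions of such an encoding is an idea from reconfiguration problems [14].

Section II gives the model and Section III the conservation law. Section IV describes the region up to a bounded error, and Section V proves hardness. The remaining proofs are in the appendices.

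## II. Problem Statement and System Model

The server has unit capacity. Tolerant class $i\in\{1,\dots,d\}$ has Poisson arrivals of rate $\lambda_i$ and exponential sizes of rate $\mu_i$. Put $\rho=\sum_i\lambda_i/\mu_i$. The eager class has rates $\lambda_\epsilon,\mu_\epsilon$ and load $\rho_\epsilon=\lambda_\epsilon/\mu_\epsilon$.

### A. The limit system

The short-frequent-job limit of [1], [2] sends $\mu_\epsilon\to\infty$ with $\rho_\epsilon$ fixed. An admission rule that blocks a fraction $p$ then leaves capacity $1-\rho_\epsilon(1-p)$ to the tolerant classes. This capacity is $1$ when everyone is blocked and falls to a least value $\sigma$ under full admission. With one eager customer served at a time, $\sigma=1/(1+\rho_\epsilon)$.

We therefore define the *limit system* as follows. Its state $N\in\mathbb Z_+^d$ counts the tolerant jobs and starts at $0$. A policy uses the past, and possibly randomization, to choose a speed $s\in[\sigma,1]$. If $N\ne0$, it also chooses a class $j$ with $N_j>0$, and a job of that class completes at rate $s\mu_j$. Splitting the capacity among classes is covered by taking $j$ random. Terms involving $j$ are read as zero when $N=0$.

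We assume
$$0<\sigma<\rho<1,$$
so stability is possible but requires admission control.

### B. Achievable region

Let $\bar N_i$ and $\bar s$ be the upper limits of the expected time averages of $N_i$ and $s$. Following Little's law, the mean sojourn time of class $i$ is $\bar N_i/\lambda_i$. The blocking probability $P_B$ is given by $\bar s=1-\rho_\epsilon(1-P_B)$. The achievable region is
$$\mathcal R=\{(p,n)\in\mathbb R^{1+d}:\ \text{some policy has }P_B\le p\text{ and }\bar N\le n\}.$$
We measure blocking by the unused capacity
$$\delta=\bar s-\rho=\rho_\epsilon(P_B-p^*),\qquad p^*=1-\frac{1-\rho}{\rho_\epsilon}.$$

### C. Balance equations

Fix a policy with $\bar N$ finite. The laws of $(N,s,j)$, averaged over $[0,t]$, are tight. Call any limit point a *steady state*, and write $E$ and $P$ for expectation and probability under it. With $e_i$ the unit vectors, the drift of a function $f$ is
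$$\mathcal Qf=\sum_i\lambda_i[f(N+e_i)-f(N)]+s\mu_j[f(N-e_j)-f(N)].$$
Dynkin's formula gives
$$E[\mathcal Qf]=0\quad\text{for every bounded }f.\tag{1}$$
Taking $f=\min(N_i,k)$ and letting $k\to\infty$ gives
$$E[s;\,j=i]=\lambda_i/\mu_i,\qquad E[s;\,N=0]=E[s]-\rho.\tag{2}$$
Also $E[N]\le\bar N$ and $E[s]-\rho\le\delta$. Both are equalities for the policies that we construct, which give irreducible positive recurrent Markov chains with finite means.

## III. An Exponential Conservation Law

Since $\rho>\sigma$, there is a unique $\theta>0$ with
$$\sum_i\frac{\lambda_i}{\mu_i+\theta}=\sigma.\tag{3}$$
Define
$$z_i=\frac{\mu_i}{\mu_i+\theta},\qquad g_i=\log\frac1{z_i},\qquad \Phi(y)=\prod_i z_i^{y_i}=e^{-g\cdot y}.$$

**Theorem 1.** *In every steady state of the limit system,*
$$E\big[(s-\sigma)\,e^{-g\cdot N}\big]=E[s]-\rho.\tag{4}$$
*The right side is at most $\rho_\epsilon(P_B-p^*)$, with equality if the mean speed converges.*

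**Proof.** We have $\sum_i\lambda_i(1-z_i)=\sigma\theta$ and $\mu_j(1/z_j-1)=\theta$ for every $j$. Hence, whichever class is served,
$$\mathcal Q\Phi=\theta\big[(s-\sigma)\Phi-s1_{\{N=0\}}\big].\tag{5}$$
Apply (1) and (2). ∎

The factor $s-\sigma$ is the capacity gained by turning eager customers away. So the blocking probability fixes an exponential moment of the backlog at the times when this is done.

The next lemma shows that, when the $z_i$ are small, keeping the queue at $y$ leaves about $\sigma\Phi(y)$ of the capacity unused.

**Lemma 1.** *(a) In every steady state and for every $u>0$,*
$$\delta/\sigma\ \ge\ E[\min(\Phi(N),u)]-u\,E[\mu_jg_j]/\theta.$$
*(b) Let $\Phi_0>0$. Suppose $s>\sigma$ is used only when $N\neq0$ and $\Phi(N-e_j)\le\Phi_0$. Then $E[s]-\rho\le\sigma\Phi_0$.*

**Proof.** (a) Let $\varphi(t)=\int_0^t\min(1,u/v)\,dv$ and $f=\Phi-\varphi(\Phi)$. Completions do not decrease $f$, so its drift is smallest at $s=\sigma$. We have
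$$\varphi(\Phi)-\varphi(z_i\Phi)\ge(1-z_i)\min(\Phi,u),\qquad \varphi(\Phi/z_j)-\varphi(\Phi)\le ug_j.$$
Together with (5), this gives
$$\mathcal Qf\ge-\sigma\theta1_{\{N=0\}}+\sigma\theta\min(\Phi,u)-\sigma u\mu_jg_j.$$
Apply (1), and note that $\delta\ge\sigma P(N=0)$ by (2).

(b) By (4), (2) and (3),
$$E[s]-\rho\le\Phi_0E[sz_j]=\Phi_0\sum_iz_i\lambda_i/\mu_i=\sigma\Phi_0.\qquad∎$$

## IV. Reserve Schedulers

For $x\in\mathbb Z_+^d$, the *reserve scheduler* $\beta_x$ acts as follows.

- It uses speed $1$ if $g\cdot N>g\cdot x$, and speed $\sigma$ otherwise.
- It serves a class with $N_i>x_i$ if there is one, and otherwise any nonempty class. Ties follow a fixed order.

**Theorem 2.** *In the limit system there is a constant $C$, depending only on $(\lambda,\mu,\sigma)$, with the following properties.*

*(a) Every policy with finite $\bar N$ has $\delta>0$ and $g\cdot\bar N\ge\log(1/\delta)-C$.*

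*(b) For every $x$, the scheduler $\beta_x$ has $\delta\le e^{-g\cdot x}$ and $\sum_iE|N_i-x_i|\le C$.*

The proof is in Appendix A.

### A. Completeness up to a bounded error

For $\delta\in(0,1)$, the section of $\mathcal R$ at $p=p^*+\delta/\rho_\epsilon$ is within bounded Hausdorff distance of
$$\{n\ge0:\ g\cdot n\ge\log(1/\delta)\},$$
uniformly in $\delta$. One inclusion is (a). The other is (b), with $n$ rounded up.

In particular, for holding costs $c_i>0$, the least value of $c\cdot\bar N$ at this blocking level is
$$\min_i\frac{c_i}{\log(1+\theta/\mu_i)}\ \log\frac1\delta+O(1).\tag{6}$$
To attain it, put the whole reserve in a minimizing class. Any priority order that ranks this class last then implements the service rule of $\beta_x$.

### B. Comparison with the $c\mu$ rule

For $b\in(0,1)$, take
$$\sigma=b/4,\quad\mu=(1,b),\quad\lambda=\big(\sigma/2,\ 3\sigma(1+b)/4\big),\quad c=(2b,1).$$
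Then $\theta=1$ and $\sigma<\rho<1/2$. The $c\mu$ rule gives priority to class 1, so $\bar N_1\le1$ under any choice of speeds. By Theorem 2(a), its cost is at least $\log(1/\delta)/\log(1+1/b)-O(1)$.

As $\delta\to0$, the ratio of this cost to (6) has lower limit at least
$$\frac{\log2}{2b\log(1+1/b)},$$
which is unbounded as $b\to0$. No admission rule can repair the $c\mu$ order.

## V. The Exact Region Is EXP-Hard

EXP is the class of languages decidable in time $2^{\mathrm{poly}(n)}$.

**Theorem 3.** *The following problem is EXP-hard under polynomial-time many-one reductions. Given the parameters of a limit system with any number of classes, positive weights $c_\epsilon,c_1,\dots,c_d$ and a threshold, all rational and in binary, decide whether some policy makes $c_\epsilon P_B+c\cdot\bar N$ at most the threshold.*

*The same holds with finite rates $\lambda_\epsilon,\mu_\epsilon$ given in the input, when an admitted eager customer takes the whole server and further eager arrivals are lost during its service.*

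By the time hierarchy theorem, no polynomial-time algorithm solves this problem. The reduction leaves a strict gap around the threshold. So, unless $\mathrm{NP}=\mathrm{EXP}$, no system of conservation laws gives short, efficiently checkable proofs of all linear inequalities valid for $\mathcal R$.

By Lemma 1, keeping the queue at $y$ costs about $c\cdot y+\text{const}\cdot\Phi(y)$ per unit time. We make this cost nearly minimal exactly at the states that satisfy a given circuit. The queue then acts as a memory. The controller can remove a job almost instantly, but must wait for an arrival to add one. Since the server cannot be stopped, some job is always being used up, and this supplies coin tosses.

### A. A collection game

A *collection game* has $m$ items, one of which is called the *fuse*. It also has a family $\mathcal A$ of allowed sets of items with $\emptyset\in\mathcal A$, rational rates $r_k\in(0,1]$, and rewards $w:\mathcal A\to\{0,\dots,M\}$.

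The player holds an allowed set $A$ and earns at rate $w(A)$. Item $k$ is offered at rate $r_k$. The fuse, when held, perishes at rate $1$. Items may be discarded freely.

A *strategy* consists of a family $\mathcal B\subseteq\mathcal A$ containing $\emptyset$ and, for each $A\in\mathcal B$, responses $A^k\subseteq A\cup\{k\}$ and $A^-\subseteq A\setminus\{\text{fuse}\}$ in $\mathcal B$. We set $A^-=A$ if the fuse is not in $A$. The drift under the strategy is
$$\mathcal LU(A)=\sum_kr_k[U(A^k)-U(A)]+U(A^-)-U(A).$$

**Lemma 2.** *Fix a language in EXP. From an input word one can compute in polynomial time a collection game, with $\mathcal A$ and $w$ given by a Boolean circuit, and rationals $\gamma>\chi>0$, such that the following hold.*

*(Yes) If the word is in the language, there are a strategy and a function $U:\mathcal B\to[-M,M]$ with $w+\mathcal LU\ge\gamma+\chi$ on $\mathcal B$.*

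*(No) Otherwise there is a function $V$ from all sets of items to $[0,M]$, nondecreasing under inclusion, such that for all $A\in\mathcal A$,*
$$w(A)+\sum_kr_k[V(A\cup\{k\})-V(A)]+V(A\setminus\{\text{fuse}\})-V(A)\le\gamma-\chi.$$

The proof is in Appendix B. We now build a queue that simulates the game.

### B. The queue

**Classes.** Write the circuit with NAND gates. Its inputs are the items. Its outputs, on distinct wires, are the indicator of $\mathcal A$ (wire "out") and the binary digits of $w$. Add a spare wire $k'$ for each gate $k$, and let $q$ be the total number of wires.

There are two classes $(k,0)$ and $(k,1)$ for each wire, and a *filler* class $0$. Thus $d=2q+1$. Consider the equations
$$\begin{aligned}
&y_{k,0}+y_{k,1}=1&&\text{for each wire }k,\\
&y_{k_1,1}+y_{k_2,1}+2y_{k,1}+y_{k',1}=3&&\text{for each gate }k\text{ with inputs }k_1,k_2,\\
&y_{\rm out,1}=1,\qquad y_0=0.
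\end{aligned}$$
Write them as $\Gamma y=b$, with $R$ rows. The entries of $\Gamma$ lie in $\{0,1,2\}$.

Each gate equation forces the NAND value and the value of the spare wire. So there is one solution $y(A)\in\mathbb Z_+^d$ for each $A\in\mathcal A$, and there are no others. Call these states *valid*. There are integers $w_i\in[0,M]$ with $w(A)=\sum_iw_iy_i(A)$.

Call the two classes of the fuse wire *long* and put $\kappa_i=2$ for them. Put $\kappa_i=1$ for all other classes. A valid state has $q$ jobs, exactly one of them long, so $\kappa\cdot y=q+1$.

**Parameters.** Let $B=4q+5$ and $\Delta=B^{-2R}/12$. Choose rationals $\omega_1,\dots,\omega_R$ of polynomial length with
$$|\log\omega_l+B^{-l}|\le\Delta B^{-l}.$$
Let $\xi$ be a small power of $1/2$, and put
$$z_i=\xi^{2\kappa_i}\prod_l\omega_l^{\Gamma_{li}},\qquad \nu_i=\frac{z_i}{1-z_i},\qquad\sigma=\xi^8,\qquad\mu_i=\frac{\nu_i}{\sigma},$$
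$$c_i=3\kappa_i+\sum_l\Gamma_{li}B^{-l}-\xi^2w_i.$$
Thus $\nu_i$ is the completion rate of class $i$ at speed $\sigma$. Let $\eta=\nu_{(\text{fuse},1)}$. The arrival rates are:

- $\eta r_k$ for class $(k,1)$, when $k$ is an item;
- $\xi$ for all other classes except the filler;
- for the filler, the value that makes $\sum_i\lambda_i(1-z_i)=1$.

Then $\theta=1/\sigma$ solves (3), and the $z_i$ agree with Section III.

For the rest of this section, constants in $O(\cdot)$ are bounded by fixed polynomials in $q$ and $M$. We take $\xi\log(1/\xi)$ smaller than $\min(\Delta,\chi)$ divided by a sufficiently large such polynomial. This allows $\log(1/\xi)$ to be polynomial in the input length, so the construction takes polynomial time. We have
$$\tfrac12\xi^{2\kappa_i}\le z_i\le\nu_i\le2\xi^{2\kappa_i},\qquad\sum_i\lambda_i\le2,\qquad\mu_i\ge\tfrac12\xi^{-4},\qquad 2\le c_i\le7,\tag{7}$$
and $\sigma<\rho\le4\xi^4$.

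**Objective.** All valid states have the same value of $\Phi$, namely $\Phi_0=\xi^{2q+2}\prod_l\omega_l^{b_l}$. Take $\rho_\epsilon=1/\sigma-1$ and
$$J=c\cdot\bar N+\frac{\delta}{\sigma\Phi_0}.$$
Up to a known additive constant, this has the form required in Theorem 3. Put
$$\psi_0=3(q+1)+\sum_lb_lB^{-l}+1.$$
The threshold for $J$ is $\psi_0-\xi^2\gamma$.

Finally, let $F=\Phi/\Phi_0$, $a=\psi_0+1$ and $\psi(y)=c\cdot y+\min(F(y),a)$.

**Lemma 3.** *For $A\in\mathcal A$ we have $\psi(y(A))=\psi_0-\xi^2w(A)$. Every invalid state has $\psi(y)\ge\psi_0+\Delta$. If $\kappa\cdot y\ge q+2$, then $F(y)\le1$.*

**Proof.** The first claim is immediate. Note that $\psi_0\le3(q+1)+3/2$ and $\Phi_0\ge\xi^{2q+2}/2$.

If $\kappa\cdot y\ge q+2$, then $F(y)\le2\xi^2\le 1$ and $c\cdot y\ge(3-\xi^2M)(q+2)\ge\psi_0+1$.

Otherwise $y$ has at most $q+1$ jobs, so the entries of $\Gamma y-b$ have modulus at most $2q+2$. Let $t=\sum_l(\Gamma y-b)_lB^{-l}$. Then $|t|\le1/2$ and
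$$F(y)=\xi^{2(\kappa\cdot y-q-1)}e^{-t+t'}\quad\text{with }|t'|\le\Delta/2.$$
If $\kappa\cdot y\le q$, then $F(y)\ge\xi^{-2}/2\ge a$, so $\psi(y)\ge a$.

If $\kappa\cdot y=q+1$, then $e^{-t}-\Delta\le F(y)\le a$, and
$$\psi(y)-\psi_0\ge(t+e^{-t}-1)-\Delta-\xi^2M(q+1).$$
For invalid $y$, the first nonzero digit of $t$ dominates the later ones. So $t$ is a nonzero multiple of $B^{-R}$, and $t+e^{-t}-1\ge t^2/3\ge4\Delta$. ∎

### C. Lower bound in the No case

Fix any policy with finite $\bar N$, and a steady state. Let $\pi=P(N\text{ is invalid})$.

Let $\mathcal D$ be the set of states that dominate some valid state coordinatewise. A completion in a valid state leaves $\mathcal D$. The set can be entered only by a non-filler arrival in an invalid state, and each non-filler class has arrival rate at most $\xi$. So (1) with $f=1_{\mathcal D}$ gives
$$E[\nu_j;\ N\text{ valid}]\le d\xi\pi.$$
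Let $G$ be the event that $N$ is valid and its long job is in service. By (7),
$$E[\nu_j]\le(d\xi+2\xi^2)\pi,\qquad P(G^c)\le(1+2d/\xi)\pi.\tag{8}$$

Apply Lemma 1(a) with $u=a\Phi_0$. Here $\mu_j/\theta=\nu_j$ and $g_j\le5\log(1/\xi)$. Write $W=w(A)$ if $N=y(A)$, and $W=0$ if $N$ is invalid. Lemma 3 and (8) give
$$J\ge\psi_0-\xi^2E[W]+\big(\Delta-O(\xi\log(1/\xi))\big)\pi.\tag{9}$$

Next apply (1) to
$$f(N)=V(\{\text{items }k:\ N_{k,1}\ge1\}).$$
Completions never increase $f$. On $G$, a fuse that is held completes at rate at least $\eta$. Lemma 2 therefore gives $\mathcal Qf\le\eta(\gamma-\chi-W)$ on $G$. Elsewhere $\mathcal Qf\le\eta mM$. Hence
$$E[W]\le\gamma-\chi+(m+1)M\,P(G^c)\le\gamma-\chi+O(1/\xi)\,\pi.$$
After substitution in (9), the coefficient of $\pi$ is still $\Delta-O(\xi\log(1/\xi))$, which is nonnegative. Thus
$$J\ge\psi_0-\xi^2\gamma+\xi^2\chi.\tag{10}$$

### D. A policy in the Yes case

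The policy remembers a set $A\in\mathcal B$, initially empty, and aims at the state $y=y(A)$.

- **Fast mode.** If some class $j$ has $N_j>y_j$ and $F(N-e_j)\le1$, serve such a class at speed $1$.
- **Slow mode.** Otherwise use speed $\sigma$. Serve the long class of $y$ if it is present, and any nonempty class if it is not.

Ties follow a fixed order. The set $A$ is updated at three kinds of event.

- When a job of class $(k,1)$ arrives and $k$ is an item, $A$ becomes $A^k$.
- When the long class of $y$ completes in slow mode, $A$ becomes $A^-$.
- Any other completion in slow mode is a *failure*, and $A$ becomes $\emptyset$.

These rules ensure that $N_{k,1}\ge1$ for every $k\in A$.

**Stability.** Write $|N|=\sum_iN_i$. By Lemma 3, the mode is fast whenever $|N|\ge q+3$, and there $\sum_iN_i/\mu_i$ has drift $\rho-1<0$. The state $(0,\emptyset)$ can be reached from every state. So the chain $(N,A)$ is irreducible and positive recurrent on its reachable states, and (1) applies to bounded functions of $(N,A)$.

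For $Y=(|N|-q-2)^+$, level crossing and (7) give
$$P(Y=h+1)\le4\xi^4P(Y=h),\qquad h\ge0.\tag{11}$$
Hence $E[Y]=O(\xi^4)$. Also $P(\text{fast})\le\rho\le4\xi^4$ by (2).

**Blocking.** Lemma 1(b) gives $\delta/(\sigma\Phi_0)\le1$.

**Tracking.** Let $Z=\sum_i(y_i-N_i)^+\le q$. Every missing class has arrival rate $\xi$, so $Z$ falls by one at rate $\xi Z$. It can rise only at:

- an item arrival, at rate at most $2m\xi^4$;
- a slow completion of the long class of $y$, at rate at most $2\xi^4$;
- a failure, at rate at most $2\xi^21_{\{Z>0\}}$.

Balance for $Z$ gives
$$\xi P(Z>0)\le2q(m+1)\xi^4+2q\xi^2P(Z>0),$$
so $P(Z>0)=O(\xi^3)$.

If $Z=0$ and $N\ne y$, removing an excess job leaves $F\le F(y)=1$, so the mode is fast. Hence $P(N\ne y)=O(\xi^3)$. Since
$$c\cdot N\le c\cdot y+7(q+2)1_{\{N\ne y\}}+7Y,$$
we obtain
$$J\le\psi_0-\xi^2E[w(A)]+O(\xi^3).\tag{12}$$

**Reward.** The drift of $U(A)$ is $\eta\mathcal LU(A)$, with two exceptions: the fuse term is absent in fast mode, and failures add jumps. Balance for $U(A)$ gives
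$$E[\mathcal LU(A)]\le2M\Big(P(\text{fast})+\frac{2\xi^2P(Z>0)}{\eta}\Big)=O(\xi).$$
By Lemma 2, $E[w(A)]\ge\gamma+\chi-O(\xi)$. With (12), this yields
$$J\le\psi_0-\xi^2\gamma-\xi^2\chi/2.\tag{13}$$

Inequalities (10) and (13) prove Theorem 3 for the limit system. Appendix C treats finite eager rates. ∎

## VI. Conclusions and Future Work

One dynamically controlled eager class changes the theory of the multiclass M/M/1 queue. In the limit system with $\sigma<\rho<1$, an exponential conservation law describes the region up to a bounded error and supplies a new priority index. Exact optimization over the region is provably intractable.

The hard instances have many classes, exponentially separated rates and an exponentially small cost gap. Theorem 3 therefore does not exclude efficient algorithms for fixed $d$ or for fixed relative accuracy. Theorem 2 does not provide them either, because its constant depends on the rates. Both questions remain open.

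## Appendix A: Proof of Theorem 2

For real $L$, let $D=(L-g\cdot N)^+$. The function $t\mapsto(t^+)^2/2$ has a 1-Lipschitz derivative, and $\mu_jg_j\le\theta$. Hence
$$\mathcal Q(D^2/2)\le-D\sum_i\lambda_ig_i+s\theta D+C_0,\qquad C_0=\tfrac12\Big(\sum_i\lambda_ig_i^2+\max_i\mu_ig_i^2\Big).$$
Put
$$\alpha=\sum_i\lambda_ig_i-\sigma\theta=\sum_i\lambda_i(g_i-1+e^{-g_i})>0.$$
By (1),
$$\alpha E[D]\le\theta E[(s-\sigma)D]+C_0.\tag{14}$$

**(a)** Since $D\le e^L\Phi$, Theorem 1 gives $\alpha E[D]\le\theta e^L\delta+C_0$. Also $g\cdot\bar N\ge L-E[D]$. If $\delta=0$, letting $L\to\infty$ contradicts the finiteness of $\bar N$. Otherwise take $L=\log(1/\delta)$.

**(b)** Take $L=g\cdot x$. Outside a finite set, $\sum_iN_i/\mu_i$ has drift $\rho-1<0$, so the chain is positive recurrent. Theorem 1 gives $\delta\le e^{-L}$. Since $(s-\sigma)D=0$, inequality (14) gives $E[D]\le C_0/\alpha$.

Let $D_i=(x_i-N_i)^+$. It can increase only when $N\le x$, and then $g_iD_i\le D$. Therefore
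$$\mathcal Q(D_i^2/2)\le-\lambda_iD_i+\mu_iD/g_i+(\lambda_i+\mu_i)/2.$$
By (1), $E[D_i]$ is bounded independently of $x$.

Let $S=\sum_i(N_i-x_i)^+/\mu_i$. Whenever $S>0$, an excess job is in service. So $\mathcal Q(S^2/2)\le(\rho-s)S+C_1$, where $C_1$ does not depend on $x$. At speed $\sigma$ we have $\sum_ig_i(N_i-x_i)^+\le\sum_ig_iD_i$. In all states, therefore,
$$\mathcal Q(S^2/2)\le-(1-\rho)S+\frac{\sum_ig_iD_i}{\min_i\mu_ig_i}+C_1.$$
Apply Dynkin's formula on $[0,t]$, use $S^2\ge0$, divide by $t$ and let $t\to\infty$. This bounds $E[S]$ independently of $x$. ∎

## Appendix B: Proof of Lemma 2

We use the following theorem of Goldwasser, Kalai and Rothblum [12].

*Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space. The largest acceptance probability that a prover can achieve is at least $2/3$ for words in the language, and at most $1/3$ for other words.*

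The verifier receives coins and prover bits one at a time. Whatever it remembers of them counts towards its space.

**A game with coins.** Pad the given EXP language to exponential length, so that it lies in P. A configuration $v$ of the resulting verifier has polynomially many bits in the original input length. One step of the verifier can be computed in polynomial time, since the padding need not be written down.

Write a step as $v\mapsto\mathrm{next}(v,o,u)$, where $o$ is a fair coin and $u$ is a bit that the prover chooses after seeing $o$. A step may ignore either bit. Make halting configurations absorbing, and let $T=2^{\mathrm{poly}}$ bound the running time. Let $p(T,v)$ be the indicator of acceptance, and put
$$p(t,v)=\tfrac12\sum_{o=0}^1\max_u\,p(t+1,\mathrm{next}(v,o,u)).$$
At the initial configuration $v_0$, we have $p(0,v_0)\ge2/3$ in the Yes case and $p(0,v_0)\le1/3$ in the No case.

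The player of a collection game will always be able to force the outcome $o=0$. We remove any gain from this by paying one unit for each outcome $o=1$.

A *node* is a triple $x=(t,h,v)$ with $0\le h\le t\le T$. For $t<T$, its successors after outcome $o$ are $(t+1,h+o,\mathrm{next}(v,o,u))$ for $u=0,1$. Put
$$\mathrm{val}(x)=h+(T-t)/2+p(t,v),$$
and let $\mathrm{val}_o(x)$ be the largest value of a successor after $o$. Since $0\le p\le1$,
$$\mathrm{val}(x)=\tfrac12\big(\mathrm{val}_0(x)+\mathrm{val}_1(x)\big),\qquad\mathrm{val}_0(x)\le\mathrm{val}(x)\le\mathrm{val}_1(x).\tag{15}$$
All values lie in $[0,M]$, where $M=T+1$. Let $x_0=(0,0,v_0)$ and $v^*=\mathrm{val}(x_0)$.

**Items.** Encode nodes by binary words of a common length $n\ge2$ and of even parity. Distinct nodes then differ in at least two positions.

There are two disjoint *banks* of items, $\ell=0,1$. Each bank has an item for every pair (position, bit), and three further items $P_\ell,Q_\ell,H_\ell$. Outside the banks there are the fuse and a *ticket*. The ticket has rate
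$$r=\frac1{12M^2(n+5)},$$
and all other items have rate $1$. Put $\gamma=r(T+1)/2$ and $\chi=r/12$.

Node $x=(t,h,v)$ uses bank $\ell=t\bmod2$. Let $D(x)$ be the $n$ items of that bank that spell its word. The following sets are called *cores*.

| Core | Items | Value |
|---|---|---|
| Start | $\{\text{ticket}\}$ | $v^*$ |
| $\mathrm{Toss}(x)$ | $D(x)\cup\{P_\ell,Q_\ell,\text{fuse}\}$ | $\mathrm{val}(x)$ |
| $\mathrm{Out}_0(x)$, for $t<T$ | $D(x)$ | $\mathrm{val}_0(x)$ |
| $\mathrm{Out}_1(x)$, for $t<T$ | $D(x)\cup\{P_\ell,Q_\ell,H_\ell\}$ | $\mathrm{val}_1(x)$ |

**Allowed sets.** These are $\emptyset$, the sets $\mathrm{Toss}(x)$, and the *waiting sets*
$$K\cup S\quad\text{with}\quad S\subseteq\mathrm{Toss}(x')\setminus\{Q_{\ell'}\}.$$
Here $\ell'$ is the bank of $x'$. Either $K$ is Start and $x'=x_0$, or $K=\mathrm{Out}_o(x)$ and $x'$ is a successor of $x$ after $o$.

The reward is $\mathrm{val}(x)$ on $\mathrm{Toss}(x)$ when $t=T$, and zero otherwise. Membership and reward can be computed in polynomial time by reading the banks and trying the four pairs $(o,u)$. This gives the circuit.

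**The No case.** Let $V(A)$ be the largest value of a core contained in $A$, or $0$ if there is none. This function is nondecreasing. Adding the ticket raises it by at most $v^*$. We show that the other terms on the left side of the inequality in Lemma 2 sum to zero. Below, $k$ is any item other than the ticket.

1. *$A=\emptyset$.* The set $\{k\}$ contains no core.

2. *$A=\mathrm{Toss}(x)$ with $t<T$.* By the parity condition, every core in $A\cup\{k\}$ belongs to $x$. By (15), $V(A)=\mathrm{val}(x)$. Adding $H_\ell$ changes the value to $\mathrm{val}_1(x)$, and other additions change nothing. Removing the fuse changes it to $\mathrm{val}_0(x)$. The two changes cancel.

3. *$A=\mathrm{Toss}(x)$ with $t=T$.* Additions change nothing. Removing the fuse lowers $V$ from $w(A)$ to $0$, which cancels the reward.

4. *$A=K\cup S$ is a waiting set.* By parity, a core in $A\cup\{k\}$ is $K$ or belongs to $x$ or $x'$. It cannot be $\mathrm{Out}_1(x')$, because both $Q_{\ell'}$ and $H_{\ell'}$ are missing from $A$. If $K=\mathrm{Out}_0(x)$, it cannot be $\mathrm{Toss}(x)$ or $\mathrm{Out}_1(x)$, because both $P_\ell$ and $Q_\ell$ are missing. By (15), each remaining candidate has value at most that of $K$. So $V$ equals the value of $K$ on $A$, on $A\cup\{k\}$ and on $A\setminus\{\text{fuse}\}$.

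The left side is therefore at most $rv^*$. In the No case, $rv^*\le r(T/2+1/3)\le\gamma-\chi$.

**The Yes case.** Use the following strategy, ignoring all offers that are not mentioned.

- At $\emptyset$, accept the ticket.
- At $K\cup S$, aim at a fixed successor $x'$ of largest value. Collect the items of $\mathrm{Toss}(x')\setminus\{Q_{\ell'}\}$, collecting the fuse again if it perishes. When all are held and $Q_{\ell'}$ is offered, move to $\mathrm{Toss}(x')$.
- At $\mathrm{Toss}(x)$ with $t<T$, move to $\mathrm{Out}_1(x)$ if $H_\ell$ is offered, and to $\mathrm{Out}_0(x)$ if the fuse perishes.
- At $\mathrm{Toss}(x)$ with $t=T$, move to $\emptyset$ when the fuse perishes.

This is well defined because a waiting set determines $K$. If the ticket is present, $K$ is Start. Otherwise $K$ is the content of the bank holding the complete word with the smaller $t$.

The values of $V$ found above give
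$$w+\mathcal LV=rv^*1_{\{A=\emptyset\}}.$$
Let $\Theta(A)$ be the expected time to reach $\emptyset$. There are at most $M$ stages. In each, collecting the nonperishable items takes expected time at most $n+1$. Obtaining the fuse and then $Q_{\ell'}$ takes at most $3$, and the toss takes at most $1$. So $\Theta\le M(n+5)$, and $rv^*\Theta\le1/12$.

Put $U=V-rv^*\Theta$, so that $|U|\le M$. We have $\mathcal L\Theta=-1$ away from $\emptyset$, and $\mathcal L\Theta(\emptyset)=r\Theta(\text{Start})$. Hence
$$w+\mathcal LU\ge r(v^*-1/12)\ge r(T/2+7/12)=\gamma+\chi.\qquad∎$$

## Appendix C: Finite Eager Rates in Theorem 3

Keep the instance of Section V and put $\lambda_\epsilon=\rho_\epsilon\mu_\epsilon$, so that $\sigma=\mu_\epsilon/(\lambda_\epsilon+\mu_\epsilon)$. Let $I\in\{0,1\}$ be the number of eager customers. Their admission and departure rates agree. So the long-run fraction of time with $I=0$ is $1-\rho_\epsilon(1-P_B)$, and $\delta$ keeps its meaning.

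In the No case, take any policy with finite means and let $X=N$. In the Yes case, let $X=(N,A)$ and use the policy of Section V-D, blocking in fast mode and admitting in slow mode. This chain is positive recurrent, because $\sum_iN_i/\mu_i+I/\mu_\epsilon$ has drift $\rho-1$ outside a finite set.

In a steady state, put $s(x)=P(I=0\mid X=x)$, and give $j$ its conditional law given $X=x$ and $I=0$. Then $(X,s(X),j)$ satisfies (1) and (2) exactly.

While $I=1$, the state $X$ changes only through tolerant arrivals, whose total rate is at most $2$. Balance at the states $(x,1)$ therefore gives
$$\sum_x\big|\mu_\epsilon P(X=x,I=1)-\lambda_\epsilon P(X=x,I=0,\text{admitting})\big|\le4.$$
In the No case let $s^*=\max(s,\sigma)$. In the Yes case let $s^*$ be the speed prescribed in Section V-D. In both cases the last display gives
$$E|s-s^*|\le4/\mu_\epsilon.$$
Replacing $s$ by $s^*$ thus changes (1) by at most $8\|f\|_\infty\max_i\mu_i/\mu_\epsilon$, and each term of (2) by at most $4/\mu_\epsilon$.

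We treat the tail bound (11) separately. No eager customer is admitted when $Y>0$. So the set $\{Y\ge h+1,\ I=1\}$ is entered only by a tolerant arrival at $Y=h$, and it is left at rate $\mu_\epsilon$. Together with level crossing for $Y$, this gives
$$P(Y=h+1)\le(4\xi^4+2/\mu_\epsilon)\,P(Y=h).$$
Hence $E[Y]=O(\xi^4)$ once $\mu_\epsilon\ge\xi^{-4}$.

Apart from (11), the proofs of (10) and (13) use only (2) and six instances of (1). The test functions are $\Phi$, $\Phi-\varphi(\Phi)$, $1_{\mathcal D}$, $V$, $Z$ and $U$. These functions, and the factors by which the equations are multiplied, are bounded by $2^{\mathrm{poly}}$ independently of $\mu_\epsilon$.

So (10) and (13) hold with an additional error of at most $2^{\mathrm{poly}}/\mu_\epsilon$. A value of $\mu_\epsilon$ with polynomially many bits makes this error smaller than $\xi^2\chi/4$. The two cases then remain on opposite sides of the threshold. ∎
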